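\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{{\sf i}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\itv}[2]{\langle#1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\newcommand{\su}[1]{^{(#1)}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\title{Two-sided perturbation bounds for verified computation of matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An entrywise bound in closed form is derived for the change of $f(A)$ under perturbations of finite size, where $f$ is any analytic function and $A \in \C^{n\times n}$ may be defective.
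The bound is two-sided.
Consider a complex interval matrix whose radius matrix has rank at most one (equal radii, for instance), and suppose that $f$ remains defined when the radii are multiplied by $2n$.
Then the bound encloses all values of $f$, and each of its radii is at most the best possible radius for the inflated input.
For the matrix gamma function, a deterministic algorithm attains this guarantee up to $2^{-p}$.
It uses $\Od((p+\rho\log 2\rho)^2n^3)$ arithmetic operations besides scalar function evaluations, where $\rho\ge1$ bounds the spectral norms in the inflated input.
The formula also shows that the singular values of the matrices $zI_n-A$ determine the normwise sensitivity of every matrix function, up to the factor $2n$ in the size of the perturbation.
We prove that the pseudospectra do not determine it up to any factor.
Finally, unless ${\rm P}={\rm NP}$, no polynomial time algorithm can replace $2n$ by a constant when $f$ is a polynomial given in the input.
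\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{TWO-SIDED PERTURBATION BOUNDS}{TWO-SIDED PERTURBATION BOUNDS}

\section{Introduction}\label{sec:I}
Let $f$ be analytic on an open set $\Omega \subseteq \C$.
For $A \in \C^{n\times n}$ with spectrum in $\Omega$, the matrix function is defined by
\begin{equation}\label{eq:Cauchy}
f(A) := \frac{1}{2\pi\ii}\oint_{\cC} f(z)(zI_n-A)^{-1}dz,
\end{equation}
where $\cC$ surrounds the spectrum in $\Omega$ \cite{H08}.
The matrix gamma function \cite{CS} is the case $f=\Gamma$, $\Omega=\C\setminus\{0,-1,-2,\dots\}$.

In verified computation, data and intermediate results are known only up to tolerances.
One therefore needs a bound for $f(A+E)-f(A)$ which holds for finite $E$ and can be evaluated.
Miyajima \cite{M20} derived such bounds for $\Gamma$ near scalar and Jordan matrices, and combined them with verified block diagonalization.
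His first algorithm has cubic cost under an assumption, but fails for defective matrices.
His second one relies on a numerical Jordan decomposition and has quartic cost.
He concludes that the framework extends to other functions for which a perturbation bound can be supplied.
This leaves two questions.
Is there one computable bound for all functions and all matrices?
Can one guarantee that a wide enclosure reflects real sensitivity of the problem, and not overestimation?

The general tools known to us do not give such a guarantee.
Condition numbers \cite{H08} describe only the limit $E\to0$, and statistical estimates \cite{KL} are not rigorous.
Higher Fr\'echet derivatives \cite{HR,Sc} contain the missing information, but the $k$-th one is a form of degree $k$ in $n^2$ variables.
Bounds based on the Jordan form, the Schur form, the numerical range or the pseudospectra (e.g., \cite{TE,VL}) hold for finite $E$, but are upper bounds only.
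At the other extreme, computing the exact range is NP-hard already for the exponential of a real interval matrix \cite{GN}.
A useful intermediate notion comes from Rump \cite{Ru}: if the standard test for nonsingularity of an interval matrix fails, then inflating the radii by $\Od(n)$ does produce a singular matrix.

We prove a guarantee of this kind for the values of every analytic matrix function.
Let $u,v \in \R^n$ be nonnegative, and let $f$ be defined on the complex interval matrix $\itv{A}{2nuv^T}$.
We give an explicit matrix $B$ such that
\begin{equation}\label{eq:main}
f(\itv{A}{uv^T}) \subseteq \itv{f(A)}{B} \quad \mbox{and} \quad B \le \rad f(\itv{A}{2nuv^T}),
\end{equation}
where $\rad$ denotes the radii of the narrowest enclosure.
Nothing is assumed about eigenvalue gaps, eigenvectors or the dominance of the first order term.
The matrix $B$ is obtained from a double contour integral, and all entries of its kernel can be evaluated in $\Od(n^3)$ operations.
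For $\Gamma$, this yields an algorithm which is cubic in $n$ for fixed norm and accuracy, and which succeeds whenever $\Gamma$ is defined on the inflated input.

The ingredients of the proof are classical.
Comparing the size of a power series with a Hilbert norm of its coefficients is the method used for the multidimensional Bohr radius \cite{BK}, and the norm we use is Bombieri's \cite{BBEM}.
Expansions in Schur functions are a standard device in random matrix theory \cite{DE,FK}.
What appears to be new is that, for $E\mapsto f(A+E)$, an equivalent Hilbert norm can be summed over all orders in closed form, with no loss from cancellation in (\ref{eq:Cauchy}).
Example matrices in Section~\ref{sec:PS} show that no bound depending on $A$ only through its pseudospectra and numerical range can be two-sided in this sense.

Section~\ref{sec:P} fixes notation and collects known facts.
Section~\ref{sec:B} defines $B$ and proves (\ref{eq:main}), together with versions for norm balls and real perturbations.
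Section~\ref{sec:A} turns the bound into algorithms.
Section~\ref{sec:L} proves two limitations on other approaches.
Section~\ref{sec:C} lists what remains open.

\section{Preliminaries}\label{sec:P}
For $M \in \C^{n\times n}$, we write $\mu(M)$, $M^*$, $\|M\|_2$ and $\nF{M}$ for its spectrum, conjugate transpose, spectral norm and Frobenius norm.
Absolute values, square roots and inequalities of matrices are entrywise.
Let $e_a$ be the $a$-th unit vector, $\one$ the matrix of ones, and $\ii:=\sqrt{-1}$.
The interval matrix $\itv{C}{R}$ is $\{X \in \C^{n\times n} : |X-C|\le R\}$.
We say that $f$ is {\em defined on} a set $\mathcal{X}$ of matrices if $\mu(X)\subset\Omega$ for all $X\in\mathcal{X}$.
For compact $\mathcal{X}$, the $(a,b)$ entry of $\rad f(\mathcal{X})$ is then the radius of the smallest disk containing $\{f(X)_{ab} : X\in\mathcal{X}\}$.
For a polynomial $P$ in several variables, $\|P\|$ is the Euclidean norm of its coefficient vector.
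We denote by $\Theta$ a random $n\times n$ matrix whose entries are independent and uniform on the unit circle.

Fix $A,U,V\in\C^{n\times n}$, and define a ball and a family of boxes by
$$
\cB := \{A+UFV : \nF{F}\le1\}, \qquad \cP_t := \{A+UFV : |F|\le t\one\}.
$$
Then $\cP_{1/n}\subseteq\cB\subseteq\cP_1$.
Let $\cP_t^{\R}$ be the part of $\cP_t$ obtained from real $F$.
Put
$$
R(z) := (zI_n-A)^{-1}, \qquad G(z) := VR(z)U, \qquad \Sigma := \bigcup_{X\in\cB}\mu(X).
$$
The set $\Sigma$ is compact, and has the following description.
\begin{lemma}[e.g., Hinrichsen and Pritchard \cite{HP}]\label{lm:HP}
We have $z\notin\Sigma$ if and only if $z\notin\mu(A)$ and $\|G(z)\|_2<1$.
In this case, for $\nF{F}\le1$,
$$
(zI_n-A-UFV)^{-1} = R(z)+\sum_{k=1}^\infty R(z)UF(G(z)F)^{k-1}VR(z).
$$
\end{lemma}
\begin{proof}
For $z\notin\mu(A)$, $\det(zI_n-A-UFV)=\det(zI_n-A)\det(I_n-G(z)F)$.
If $\|G(z)\|_2\ge1$, then the leading singular vectors of $G(z)$ give a rank one $F$ with $\nF{F}\le1$ for which the last factor vanishes.
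Otherwise the Neumann series converges.
\end{proof}

The symmetric group on $k$ letters acts on $(\C^n)^{\otimes k}$ by permuting the factors.
For $j=0,\dots,k-1$, let $\Pi_{k,j}$ be the orthogonal projector onto the isotypic component of the hook partition $(k-j,1^j)$, and let $d_{k,j}:=\binom{k-1}{j}$.
These projectors commute with the permutations and have mutually orthogonal ranges, some of which may be zero.
By Schur--Weyl duality \cite[Lecture~6]{FH},
\begin{equation}\label{eq:schur}
s_{k,j}(Y) := d_{k,j}^{-1}\tr(\Pi_{k,j}Y^{\otimes k})
\end{equation}
is the Schur function of this partition, evaluated at the eigenvalues of $Y$.
We need two standard identities, which are cases of the Murnaghan--Nakayama and Pieri rules.
\begin{lemma}[e.g., Macdonald {\cite[Chapter~I]{Mac}}]\label{lm:hook}
Let $Y\in\C^{n\times n}$.
Then,
\begin{description}
\item[{\rm (a)}] $\tr(Y^k)=\sum_{j=0}^{k-1}(-1)^js_{k,j}(Y)$;
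\item[{\rm (b)}] $\displaystyle\frac{\det(I_n+\tau Y)}{\det(I_n-\tau Y)}=1+2\sum_{k=1}^\infty\tau^k\sum_{j=0}^{k-1}s_{k,j}(Y)$ whenever $|\tau|\,\|Y\|_2<1$.
\end{description}
\end{lemma}

In Lemma~\ref{lm:Bom}, $\nF{Z}$ is the Bombieri norm \cite{BBEM} of $P$.
\begin{lemma}\label{lm:Bom}
Let the operator $Z$ on $(\C^n)^{\otimes k}$ commute with the permutations, and let $P(F):=\tr(ZF^{\otimes k})$.
Then $|P(F)|\le\nF{Z}\nF{F}^k$ and $\nF{Z}\le\|P\|$.
\end{lemma}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality.
The entries of $Z$ correspond to sequences of $k$ positions in $F$, and by assumption do not depend on the order of the sequence.
Hence the coefficient $c_\alpha$ of a monomial $F^\alpha$ is the sum of $k!/\alpha!$ equal entries.
These entries contribute $|c_\alpha|^2\alpha!/k!\le|c_\alpha|^2$ to $\nF{Z}^2$.
\end{proof}

Lemma~\ref{lm:Ber} will be used to pass from real to complex arguments.
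\begin{lemma}[Bernstein; see {\cite[Section~5.5]{Ra}}]\label{lm:Ber}
If a complex polynomial $q$ of degree at most $d$ satisfies $|q|\le1$ on $[-1,1]$, then $|q(s)|\le(|s|+\sqrt{|s|^2+1})^d\le e^{d|s|}$ for all $s\in\C$.
\end{lemma}

\section{Two-sided perturbation bound}\label{sec:B}
Throughout this section, $f$ is defined on $\cB$, that is, $\Sigma\subset\Omega$.
We fix a cycle $\cC$ in $\Omega\setminus\Sigma$ with winding number one about each point of $\Sigma$ and zero about each point outside $\Omega$.
Section~\ref{sec:Def} defines the bound, Section~\ref{sec:Exp} relates it to the Taylor expansion of $f$, and Sections~\ref{sec:Main} and \ref{sec:Cor} draw the consequences.

\subsection{Definition of the bound}\label{sec:Def}
For $z,w\notin\Sigma$, let
$$
H_\pm := \left[\begin{array}{cc} zI_n-A & \mp UU^* \\ V^*V & \bar wI_n-A^* \end{array}\right] \in \C^{2n\times2n}.
$$
Taking a Schur complement gives
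\begin{equation}\label{eq:detH}
\det H_\pm = \det(zI_n-A)\det(\bar wI_n-A^*)\det(I_n\pm G(z)G(w)^*),
\end{equation}
so $Y^\pm:=H_\pm^{-1}$ exists by Lemma~\ref{lm:HP}.
Writing $a':=n+a$ and $b':=n+b$, define the $n\times n$ matrices $K(z,w)$ and $K\su{1}(z,w)$ by
\begin{align}
K_{ab} &:= \frac{\det H_+}{2\det H_-}\Bigl((Y^-_{ab}-Y^+_{ab})(Y^-_{b'a'}-Y^+_{b'a'})+Y^-_{aa'}Y^-_{b'b}-Y^+_{aa'}Y^+_{b'b}\Bigr), \label{eq:K}\\
K\su{1}_{ab} &:= (R(z)UU^*R(w)^*)_{aa}\,(R(w)^*V^*VR(z))_{bb}. \label{eq:K1}
\end{align}
Both can be evaluated in $\Od(n^3)$ operations.
Let
\begin{equation}\label{eq:S}
S := \frac{1}{4\pi^2}\oint_{\cC}\oint_{\cC} f(z)\overline{f(w)}\,K(z,w)\,dz\,d\bar w,
\end{equation}
and let $S\su{1}$ be the same integral with $K\su{1}$ in place of $K$.
Lemma~\ref{lm:exp} will show that $S$ and $S\su{1}$ are real and $S\ge S\su{1}\ge0$.
The bound is
\begin{equation}\label{eq:B}
B := \sqrt{S\su{1}}+\sqrt{S-S\su{1}}.
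\end{equation}

\subsection{Expansion of the bound}\label{sec:Exp}
Fix $a$ and $b$.
The function $\phi(F):=f(A+UFV)_{ab}$ is analytic on the open set where it is defined.
By (\ref{eq:Cauchy}) and Lemma~\ref{lm:HP}, for $\nF{F}\le1$ we have $\phi(F)=\phi(0)+\sum_{k\ge1}P_k(F)$, where
\begin{equation}\label{eq:Pk}
P_k(F) := \frac{1}{2\pi\ii}\oint_{\cC} f(z)\,e_a^TR(z)UF(G(z)F)^{k-1}VR(z)e_b\,dz
\end{equation}
is homogeneous of degree $k$.
\begin{lemma}\label{lm:exp}
There are numbers $\sigma_k\ge0$ such that $S_{ab}=\sum_{k\ge1}\sigma_k$, $S\su{1}_{ab}=\sigma_1=\|P_1\|^2$, and
$$
k^2\max_{\nF{F}\le1}|P_k(F)|^2 \le \sigma_k \le \frac{4^k}{2}\|P_k\|^2, \quad k=1,2,\dots.
$$
\end{lemma}
\begin{proof}
For small $s\in\C$, let $G_s(z):=V(zI_n-A-se_be_a^T)^{-1}U$.
All derivatives below are taken at zero.
Define
\begin{equation}\label{eq:T}
T_k := \frac{1}{2\pi\ii}\oint_{\cC} f(z)\,\partial_s\bigl(G_s(z)^{\otimes k}\bigr)dz, \qquad
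\sigma_k := \sum_{j=0}^{k-1}d_{k,j}^{-1}\nF{\Pi_{k,j}T_k}^2.
\end{equation}
The operator $T_k$ commutes with the permutations, because every $G_s(z)^{\otimes k}$ does.

We first compare $\sigma_k$ with $P_k$.
Since $\partial_sG_s(z)=VR(z)e_be_a^TR(z)U$, the integrand in (\ref{eq:Pk}) equals $k^{-1}f(z)\,\partial_s\tr((G_s(z)F)^k)$.
Lemma~\ref{lm:hook} (a) and (\ref{eq:schur}) therefore give
$$
P_k(F)=\tr(Z_kF^{\otimes k}), \qquad Z_k := \frac1k\sum_{j=0}^{k-1}(-1)^jd_{k,j}^{-1}\Pi_{k,j}T_k.
$$
The terms of $Z_k$ are mutually orthogonal, so $k^2\nF{Z_k}^2=\sum_jd_{k,j}^{-2}\nF{\Pi_{k,j}T_k}^2$.
Hence
$$
k^2\nF{Z_k}^2 \le \sigma_k \le \Bigl(k^2\max_jd_{k,j}\Bigr)\nF{Z_k}^2.
$$
The factor in parentheses is $1$, $4$ and $18$ for $k=1,2,3$, and is at most $k^22^{k-1}$ for $k\ge4$.
Thus it never exceeds $4^k/2$.
As $Z_k$ commutes with the permutations, Lemma~\ref{lm:Bom} yields both inequalities.
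For $k=1$, we have $\sigma_1=\nF{T_1}^2=\|P_1\|^2$.
This equals $S\su{1}_{ab}$, because $K\su{1}_{ab}=\tr(\partial_sG_s(z)\,(\partial_sG_s(w))^*)$.

We next sum the $\sigma_k$.
For $z,w\in\cC$, put
$$
D(s,t) := \frac{\det(I_n+G_s(z)G_{\bar t}(w)^*)}{2\det(I_n-G_s(z)G_{\bar t}(w)^*)},
$$
which is analytic in $s$ and $t$ near zero.
By compactness, there is $\theta<1$ with $\|G_s(z)\|_2\le\theta$ for all $z\in\cC$ and all small $s$.
Hence the series in Lemma~\ref{lm:hook} (b) converges at $\tau=1$, uniformly in $z,w,s,t$, and can be differentiated term by term:
\begin{equation}\label{eq:series}
\partial_s\partial_tD = \sum_{k=1}^\infty\sum_{j=0}^{k-1}d_{k,j}^{-1}
\tr\Bigl(\Pi_{k,j}\,\partial_s\bigl(G_s(z)^{\otimes k}\bigr)\,\bigl(\partial_s\bigl(G_s(w)^{\otimes k}\bigr)\bigr)^*\Bigr).
\end{equation}
Integrating the right-hand side as in (\ref{eq:S}) gives $\sum_{k,j}d_{k,j}^{-1}\tr(\Pi_{k,j}T_kT_k^*)=\sum_k\sigma_k$.

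It remains to show that $\partial_s\partial_tD=K_{ab}$.
Let $H_\pm(s,t):=H_\pm-se_be_a^T-te_{a'}e_{b'}^T$.
The computation leading to (\ref{eq:detH}) shows $D(s,t)=\det H_+(s,t)/(2\det H_-(s,t))$.
The determinant formula for a rank two update gives
$$
\frac{\det H_\pm(s,t)}{\det H_\pm} = (1-sY^\pm_{ab})(1-tY^\pm_{b'a'})-st\,Y^\pm_{aa'}Y^\pm_{b'b}.
$$
Consequently $\partial_s\log D=Y^-_{ab}-Y^+_{ab}$, $\partial_t\log D=Y^-_{b'a'}-Y^+_{b'a'}$ and $\partial_s\partial_t\log D=Y^-_{aa'}Y^-_{b'b}-Y^+_{aa'}Y^+_{b'b}$.
Substituting these into $\partial_s\partial_tD=D\,(\partial_s\log D\;\partial_t\log D+\partial_s\partial_t\log D)$ gives (\ref{eq:K}).
\end{proof}

\subsection{Enclosure and sharpness}\label{sec:Main}
Theorem~\ref{th:main} is the main result.
Part (a) is the enclosure and part (b) its sharpness.
Part (c) shows that the overestimation on $\cB$ is of second order, and part (d) compares $B$ with real perturbations.
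\begin{theorem}\label{th:main}
Let $A,U,V\in\C^{n\times n}$, let $f$ be defined on $\cB$, and let $B$ be as in (\ref{eq:B}).
Then,
\begin{description}
\item[{\rm (a)}] $f(X)\in\itv{f(A)}{B}$ for all $X\in\cB$;
\item[{\rm (b)}] if $f$ is defined on $\cP_2$, then $B\le\rad f(\cP_2)$, and more precisely
$$
B_{ab}^2 \le 2S_{ab} \le \E\,|f(A+2U\Theta V)_{ab}-f(A)_{ab}|^2 \le (\rad f(\cP_2))_{ab}^2;
$$
\item[{\rm (c)}] if $t\ge2$ and $f$ is defined on $\cP_t$, then $B\le\rad f(\cB)+4t^{-2}\rad f(\cP_t)$;
\item[{\rm (d)}] if $d$ is a positive integer and $f$ is defined on $\cP_{24d}$, then
$$
B\le\rad f(\cP^{\R}_{12d})+2^{-d}\rad f(\cP_{24d}).
$$
\end{description}
\end{theorem}
\begin{proof}
We treat the $(a,b)$ entry, with the notation of Section~\ref{sec:Exp}.

(a) For $\nF{F}\le1$, Lemma~\ref{lm:exp}, the Cauchy--Schwarz inequality and $\sum_{k\ge2}k^{-2}<1$ give
$$
|\phi(F)-\phi(0)| \le \sum_{k\ge1}\frac{\sqrt{\sigma_k}}{k} \le \sqrt{\sigma_1}+\Bigl(\sum_{k\ge2}\sigma_k\Bigr)^{1/2} = B_{ab}.
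$$

(b) Suppose that $f$ is defined on $\cP_t$.
Then $\phi$ is analytic near the closed polydisk $|F|\le t\one$, so its Taylor series converges uniformly there.
The monomials in $\Theta$ are orthonormal, and $\E\,\phi(t\Theta)=\phi(0)$.
The variance of a random variable confined to a disk is at most the squared radius.
Therefore
\begin{equation}\label{eq:Parseval}
\sum_{k\ge1}t^{2k}\|P_k\|^2 = \E\,|\phi(t\Theta)-\phi(0)|^2 \le (\rad f(\cP_t))_{ab}^2.
\end{equation}
On the other hand, (\ref{eq:B}) and Lemma~\ref{lm:exp} give
\begin{equation}\label{eq:up}
B_{ab}^2 \le 2S_{ab} \le \sum_{k\ge1}4^k\|P_k\|^2.
\end{equation}
Taking $t=2$ proves (b).

(c) The Cauchy estimate for $s\mapsto\phi(sF)-c$, with an arbitrary constant $c$, shows
$\sqrt{\sigma_1}=\max_{\nF{F}\le1}|P_1(F)|\le(\rad f(\cB))_{ab}$.
Moreover, $\sum_{k\ge2}\sigma_k\le(2/t)^4\sum_{k\ge2}t^{2k}\|P_k\|^2$ by Lemma~\ref{lm:exp}.
Now apply (\ref{eq:Parseval}).

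(d) Let $M:=(\rad f(\cP_{24d}))_{ab}$ and $\beta:=(\rad f(\cP^{\R}_{12d}))_{ab}+2^{-d}M$, and take a real $F$ with $|F|\le\one$.
The Cauchy estimate gives $|P_k(F)|\le M(24d)^{-k}$ for $k\ge1$.
Hence
$$
q(s):=\phi(0)+\sum_{k=1}^dP_k(F)(12ds)^k
$$
differs from $\phi(12dsF)$ by at most $2^{-d}M$ on $[-1,1]$.
So $|q-c|\le\beta$ on $[-1,1]$ for some constant $c$, and Lemma~\ref{lm:Ber} gives $|q-c|\le e\beta$ on the circle $|s|=1/d$.
The Cauchy estimate on this circle shows
$$
|P_k(F)|\le e\beta\,12^{-k}
$$
for $1\le k\le d$.
The same inequality holds for $k>d$, since then $M2^{-k}\le\beta$.

Now put $F=(\Theta+\bar\Theta)/2$.
If $F^\alpha$ has coefficient $c_\alpha$ in $P_k$, then $\Theta^\alpha$ has Fourier coefficient $2^{-k}c_\alpha$ in $P_k(F)$.
Bessel's inequality thus yields $\|P_k\|\le e\beta\,6^{-k}$.
By (\ref{eq:up}), $B_{ab}^2\le e^2\beta^2\sum_{k\ge1}9^{-k}=e^2\beta^2/8\le\beta^2$.
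\end{proof}

\subsection{Interval matrices and norm balls}\label{sec:Cor}
We now obtain (\ref{eq:main}).
\begin{corollary}\label{cr:itv}
Let $u,v\in\R^n$ be nonnegative, $U:=n\,{\rm diag}(u)$ and $V:={\rm diag}(v)$.
If $f$ is defined on $\itv{A}{2nuv^T}$, then (\ref{eq:main}) holds.
\end{corollary}
\begin{proof}
We have $\itv{A}{uv^T}=\cP_{1/n}\subseteq\cB$ and $\itv{A}{2nuv^T}=\cP_2$, so Theorem~\ref{th:main} (a) and (b) apply.
\end{proof}

For the normwise statement, define
$$
\omega(A,\delta) := \max_{\nF{E}\le\delta}\nF{f(A+E)-f(A)}
$$
whenever $f$ is defined on this ball.
Following \cite{FR}, we say that $A$ and $A'$ have {\em super-identical pseudospectra} if $zI_n-A$ and $zI_n-A'$ have the same singular values for every $z\in\C$.
It is shown in \cite{FR} that $f(A)$ and $f(A')$ then have comparable norms.
Corollary~\ref{cr:ball} extends this to their sensitivities.
\begin{corollary}\label{cr:ball}
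Let $\delta>0$, $U:=\delta I_n$ and $V:=I_n$, and suppose that $\omega(A,2n\delta)$ is defined.
Then
$$
\omega(A,\delta) \le \Bigl(2\sum_{a,b}S_{ab}\Bigr)^{1/2} \le \omega(A,2n\delta).
$$
If $A$ and $A'$ have super-identical pseudospectra, then $\omega(A',\delta)\le\omega(A,2n\delta)$.
\end{corollary}
\begin{proof}
The first claim follows by summing the squared inequalities of Theorem~\ref{th:main} (a) and (b) over all entries, since $\nF{2\delta\Theta}=2n\delta$.

For the second claim, put $P:=zI_n-A$, $Q:=\bar wI_n-A^*$ and $W_\pm:=(QP\pm\delta^2I_n)^{-1}$.
Direct multiplication shows
$$
Y^\pm = \left[\begin{array}{cc} W_\pm Q & \pm\delta^2W_\pm \\ -(PQ\pm\delta^2I_n)^{-1} & PW_\pm \end{array}\right].
$$
As $PQ$ and $QP$ have the same eigenvalues, (\ref{eq:K}) gives
$$
\sum_{a,b}K_{ab} = \frac{\det W_-}{2\det W_+}\Bigl(\tr((W_--W_+)^2QP)+\delta^2(\tr W_-)^2+\delta^2(\tr W_+)^2\Bigr).
$$
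This depends only on the characteristic polynomial of $QP$.
Its coefficients are polynomials in $z$ and $\bar w$, so they are determined by their values for $w=z$, and hence by the singular values of the matrices $zI_n-A$.
By Lemma~\ref{lm:HP}, the set $\Sigma$ is determined by them as well.
Thus $\sum_{a,b}S_{ab}$ is the same for $A$ and $A'$.
\end{proof}

\section{Verification algorithms}\label{sec:A}
Section~\ref{sec:Gen} shows that, for any $f$, a crude bound can be converted into a sharp one.
Section~\ref{sec:Gam} gives a complete algorithm for $\Gamma$.

\subsection{General functions}\label{sec:Gen}
Let $\chi$ be the characteristic polynomial of $A$.
Theorem~\ref{th:gen} requires two kinds of information about $f$.
One is an Hermite interpolant, which is determined by derivatives of $f$ at the eigenvalues.
The other is any upper bound $M$, obtained for example by taking norms in (\ref{eq:Cauchy}).
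Only $\log M$ affects the cost.
\begin{theorem}\label{th:gen}
Let $f$ be defined on $\cP_2$, with $|f(X)|\le M\one$ there and $M\ge1$.
Let $p$ be a positive integer, $d:=p+\lceil\log_2M\rceil$, and let $h$ be the polynomial of degree less than $n(d+1)$ for which $(f-h)/\chi^{d+1}$ is analytic on $\Omega$.
From $A,U,V,h,p,d$, one can compute $f(A)$ and a matrix $\tilde B\le B+2^{-p}\one$ with $f(\cB)\subseteq\itv{f(A)}{\tilde B}$,
using $2n^2$ square roots and a number of arithmetic operations polynomial in $n$ and $d$.
\end{theorem}
\begin{proof}
Put $\tilde B_{ab}:=\sqrt{\sigma_1}+(\sigma_2+\dots+\sigma_d)^{1/2}+2^{-p}$.
For $\nF{F}\le1$, the Cauchy estimate gives $\sum_{k>d}|P_k(F)|\le M2^{-d}\le2^{-p}$.
The enclosure follows as in Theorem~\ref{th:main} (a).

We have $f(A)=h(A)$.
Since $\chi(z)^{k+1}\partial_s(G_s(z)^{\otimes k})$ is a polynomial in $z$, for $k\le d$ we may replace $f$ in (\ref{eq:T}) by $h=\sum_lh_lz^l$, and then $\cC$ by a large circle.
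Replace $UU^*$ in $H_\pm$ by $\tau UU^*$, which multiplies the $k$-th term of (\ref{eq:series}) by $\tau^k$.
Expand $K_{ab}=\sum\kappa_{klm}\tau^kx^ly^m$, where $x:=1/z$ and $y:=1/\bar w$.
Then
$$
\sigma_k=\sum_{l,m}h_l\bar h_m\kappa_{k,l+1,m+1}, \quad k=1,\dots,d.
$$
The matrix ${\rm diag}(xI_n,yI_n)H_\pm$ is a polynomial in $\tau,x,y$ with constant term $I_{2n}$.
Its determinant and inverse, and hence the required $\kappa_{klm}$, are obtained by Gaussian elimination on power series truncated after degree $n(d+1)$ in each variable.
\end{proof}

\subsection{The gamma function}\label{sec:Gam}
The bound is particularly simple for a rational function
\begin{equation}\label{eq:r}
r(z)=\sum_{j=1}^m\frac{c_j}{z_j-z}
\end{equation}
whose poles lie outside $\Sigma$.
The kernel $K$ is analytic in $z$ and in $\bar w$ outside $\Sigma$, and vanishes as either variable tends to infinity.
The same holds for $K\su{1}$.
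For $f=r$, the residue theorem outside $\cC$ thus gives
\begin{equation}\label{eq:Sr}
S=\sum_{j,l=1}^mc_j\bar c_lK(z_j,z_l), \qquad S\su{1}=\sum_{j,l=1}^mc_j\bar c_lK\su{1}(z_j,z_l).
\end{equation}
We approximate $\Gamma$ in this form by keeping its nearby poles and applying the trapezoidal rule to the rest.
Contour quadrature has been used for enclosing the matrix exponential in \cite{FrH}.
\begin{lemma}\label{lm:rat}
Let $p$ and $\rho$ be positive integers and $\eta:=2^{-p-2}$.
In time polynomial in $p$ and $\rho$, one can compute a function (\ref{eq:r}) with $m=\Od(p+\rho\log2\rho)$ and $c_j,z_j\in\mathbb{Q}(\ii)$ such that
\begin{description}
\item[{\rm (a)}] each $z_j$ is a pole of $\Gamma$ or satisfies $|z_j|>\rho$;
\item[{\rm (b)}] $\|\Gamma(X)-r(X)\|_2\le\eta$ whenever $\|X\|_2\le\rho$ and $\Gamma(X)$ is defined.
\end{description}
\end{lemma}
\begin{proof}
Splitting Euler's integral at $1$ gives
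$$
g(z):=\Gamma(z)-\sum_{j=0}^{4\rho}\frac{(-1)^j}{j!\,(z+j)}=\sum_{j>4\rho}\frac{(-1)^j}{j!\,(z+j)}+\int_1^\infty e^{-t}t^{z-1}dt.
$$
For $|z|\le4\rho$, the function $g$ is analytic and $|g(z)|\le1+(4\rho-1)!\le M:=(4\rho)!$.
Its Taylor coefficients therefore satisfy $|g_i|\le M(4\rho)^{-i}$.
Let $N$ be the least odd integer with $N\ge p+6+\log_2M$, and $\zeta_l:=2\rho e^{2\pi\ii l/N}$.
For $\|X\|_2\le\rho$,
$$
\frac1N\sum_{l=1}^N\zeta_lg(\zeta_l)(\zeta_lI_n-X)^{-1}=\sum_{k\ge0}X^k\sum_{i\equiv k\ ({\rm mod}\ N)}g_i(2\rho)^{i-k}.
$$
The terms with $i=k$ add up to $g(X)$.
The norms of the others add up to at most
$$
M\sum_{i\equiv k,\ i\ne k}2^{-i-k}=\frac{8M}{3(2^N-1)}\le2^{3-N}M\le\frac\eta2.
$$
Since $\|(\zeta_lI_n-X)^{-1}\|_2\le1$, the nodes and weights can be rounded to $\Od(N)$ bits so that the sum changes by at most $\eta/2$ and the nodes stay outside $|z|\le\rho$.
Adding back the $4\rho+1$ polar terms defines $r$.
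As $N$ is odd, each $\zeta_l$ has distance at least $1/N$ from the poles.
The values $\Gamma(\zeta_l)$ can thus be enclosed to this accuracy in time polynomial in $N$ by standard methods \cite{J,Sp}.
\end{proof}

\begin{algorithm}\label{alg:G}
Let $A\in\mathbb{Q}(\ii)^{n\times n}$, nonnegative $u,v\in\mathbb{Q}^n$, and positive integers $p$ and $\rho\ge\|A\|_2+2n\|u\|_2\|v\|_2$ be given.
Let $U$ and $V$ be as in Corollary~\ref{cr:itv}.
\begin{description}
\item[Step 1.] For $z=0,-1,\dots,-\rho$, test whether $zI_n-A$ is nonsingular and $I_n-G(z)G(z)^*$ is positive definite.
If a test fails, report failure and stop.
\item[Step 2.] Compute $r$ and $\eta$ in Lemma~\ref{lm:rat}, and $r(A)$.
\item[Step 3.] Compute $S$ and $S\su{1}$ for $r$ by (\ref{eq:K}), (\ref{eq:K1}) and (\ref{eq:Sr}).
\item[Step 4.] Round the square roots in (\ref{eq:B}) upward to obtain $\tilde B$ with $B\le\tilde B\le B+\eta\one$.
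Output $\itv{r(A)}{\tilde B+\eta\one}$.
\end{description}
\end{algorithm}

\begin{theorem}\label{th:G}
Algorithm~\ref{alg:G} has the following properties.
\begin{description}
\item[{\rm (a)}] If it gives an output, then $\Gamma$ is defined on $\itv{A}{uv^T}$ and the output contains $\Gamma(\itv{A}{uv^T})$.
\item[{\rm (b)}] If $\Gamma$ is defined on $\itv{A}{2nuv^T}$, then it gives an output, whose radius is at most $\rad\Gamma(\itv{A}{2nuv^T})+2^{-p}\one$.
\item[{\rm (c)}] Apart from the scalar computations in Lemma~\ref{lm:rat} and $2n^2$ square roots, it uses $\Od((p+\rho\log2\rho)^2n^3)$ arithmetic operations.
In exact rational arithmetic, its running time is polynomial in $p$, $\rho$ and the length of $A,u,v$.
\end{description}
\end{theorem}
\begin{proof}
Every $X\in\cP_2$ satisfies $\|X\|_2\le\rho$.
By Lemma~\ref{lm:HP}, Step~1 therefore succeeds exactly when $\Gamma$ is defined on $\cB$.
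In that case $r$ is also defined on $\cB$, by Lemma~\ref{lm:rat} (a).
Theorem~\ref{th:main} (a) for $r$ and Lemma~\ref{lm:rat} (b) give $|\Gamma(X)-r(A)|\le B+\eta\one$ on $\cB\supseteq\itv{A}{uv^T}$.
This proves (a).

Under the assumption of (b), both $\Gamma$ and $r$ are defined on $\cP_2\supseteq\cB$.
Theorem~\ref{th:main} (b) gives $B\le\rad r(\cP_2)\le\rad\Gamma(\cP_2)+\eta\one$.
The output radius thus exceeds $\rad\Gamma(\cP_2)$ by at most $3\eta<2^{-p}$ in each entry.

For (c), the work consists of $\Od(m^2)$ products, inversions, determinants and definiteness tests for matrices of order at most $2n$, followed by sums of at most $m^2$ terms.
Each matrix computation takes $\Od(n^3)$ operations and polynomial time by Gaussian elimination.
\end{proof}

\begin{remark}\label{rm:entire}
For an entire function whose values can be enclosed, the same algorithm applies without Step~1 and without polar terms.
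The number of nodes is then $\Od(p+\log M)$, where $M\ge1$ bounds $|f|$ on $|z|\le4\rho$.
In particular, if $f$ is a polynomial given by the list of all its rational coefficients, then the guarantee in Theorem~\ref{th:G} (b) is attained in time polynomial in $p$ and the input length.
\end{remark}

\section{Limitations of other approaches}\label{sec:L}
Section~\ref{sec:PS} shows that the usual measures of nonnormality cannot replace the kernel (\ref{eq:K}).
Section~\ref{sec:NP} shows that the inflation factor has to grow with the size of the problem, unless ${\rm P}={\rm NP}$.

\subsection{Bounds based on pseudospectra}\label{sec:PS}
For a nilpotent matrix $A$, consider $A':={\rm diag}(A,0)$ and $A'':={\rm diag}(A,A)$, of the same order.
They satisfy $\|h(A')\|_2=\|h(A'')\|_2$ for every $h$ analytic at zero.
In particular, they have the same pseudospectra.
They also have the same numerical range.
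Nevertheless, their sensitivities can be incomparable.
\begin{theorem}\label{th:PS}
Let $f(z):=4z^{145}-2z^{137}+4z^{129}$.
There are nilpotent matrices $A_\gamma\in\R^{134\times134}$, $\gamma\ge1$, such that for every fixed $c>0$,
$$
\omega(A''_\gamma,2\gamma^{-2})\ge4\gamma^2 \quad\mbox{and}\quad \omega(A'_\gamma,c\gamma^{-2})=\Od(\gamma) \quad\mbox{as}\quad \gamma\to\infty.
$$
\end{theorem}
\begin{proof}
Let $(a_{11},a_{12},a_{21},a_{22}):=(30,31,34,43)$.
Take two sources and two sinks, and join source $j$ to sink $i$ by a directed path with $a_{ij}-1$ edges, the four paths having disjoint interiors.
This graph has $134$ vertices.
Let $A_1$ have $(y,x)$ entry one for each edge $x\to y$, and zeros elsewhere.
In this proof, the two columns of $U$ are the unit vectors of the sources, and the two rows of $V$ are those of the sinks.
Then $G(z):=V(zI-A_1)^{-1}U$ has entries $z^{-a_{ij}}$.

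For a polynomial $Q$ in the entries of a $2\times2$ matrix $X$, let
$$
L(Q):=(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})^2Q\,\big|_{X=0}.
$$
This is the square of Cayley's operator.
It takes the values $4$, $-2$ and $4$ on $X_{11}^2X_{22}^2$, $X_{11}X_{12}X_{21}X_{22}$ and $X_{12}^2X_{21}^2$, and vanishes on all other monomials.
If $X_{ij}$ is given the weight $a_{ij}$, these three monomials have weights $146$, $138$ and $130$.
No other monomial has one of these weights.
Indeed, its degree would have to be four, and each of $26$, $18$ and $10$ is a sum of four numbers from $\{0,1,4,13\}$ in only one way.
Hence $\frac{1}{2\pi\ii}\oint f(z)Q(G(z))dz=L(Q)$ on any circle about zero.
Expanding the resolvent on a large circle gives, for $F\in\C^{2\times2}$,
\begin{equation}\label{eq:corner}
V(f(A_1+UFV)-f(A_1))U=L((XF)^3X).
\end{equation}
The right-hand side is the transposed gradient with respect to $F$ of
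$$
\tfrac14L(\tr((XF)^4))=\tfrac14(\det F)^2L(\tr(X^4)),
$$
where the equality follows from the chain rule.
The three monomials above occur in $\tr(X^4)$ with coefficients $0$, $4$ and $2$, so $L(\tr(X^4))=-8+8=0$.
Thus (\ref{eq:corner}) vanishes for every $F$.
This remains true for $A_1'$, which only adds isolated vertices.

For $A_1''$, formula (\ref{eq:corner}) holds with $F\in\C^{4\times4}$ and with ${\rm diag}(U,U)$, ${\rm diag}(V,V)$ and ${\rm diag}(X,X)$ in place of $U$, $V$ and $X$.
For $F=e_1e_4^T+e_4e_1^T$, its $(4,1)$ entry is $L(X_{11}^2X_{22}^2)=4$.

For each of these graphs, let $D$ be diagonal with entries $\gamma^{-1}$ at sources, $\gamma$ at sinks and $1$ elsewhere.
Put $A_\gamma:=DA_1D^{-1}$.
For $J=A_1'$ or $J=A_1''$, we have
\begin{equation}\label{eq:scale}
f(DJD^{-1}+\gamma^{-2}E)-f(DJD^{-1})=D\bigl(f(J+\gamma^{-2}D^{-1}ED)-f(J)\bigr)D^{-1}.
\end{equation}
If $\nF{E}\le c$, then $\gamma^{-2}D^{-1}ED$ agrees with $E$ in the block with source rows and sink columns, and is $\Od(1/\gamma)$ elsewhere.
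The outer similarity in (\ref{eq:scale}) multiplies the block with sink rows and source columns by $\gamma^2$, and all other entries by at most $\gamma$.
For $J=A_1'$, the matrix in parentheses is bounded, and its sink-source block is $\Od(1/\gamma)$ because (\ref{eq:corner}) vanishes.
So (\ref{eq:scale}) is $\Od(\gamma)$, uniformly in $E$.
For $J=A_1''$, let $E$ consist of the block $F=e_1e_4^T+e_4e_1^T$ alone.
Then $\nF{E}<2$, and (\ref{eq:scale}) has an entry equal to $4\gamma^2$.
\end{proof}

Consider any upper bound for $\omega(\cdot,\delta)$ which depends on the matrix only through its pseudospectra, its numerical range and the spectral norms of its functions.
It takes the same value at $A'_\gamma$ and $A''_\gamma$.
For $\delta=2\gamma^{-2}$, it therefore exceeds $\omega(A'_\gamma,c\delta)$ by an unbounded factor, for every $c$ and in a fixed dimension.

\subsection{Constant inflation}\label{sec:NP}
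We use the following theorem of H\aa stad \cite{Ha}.
Consider systems of linear equations modulo two, with exactly three variables in each equation.
For every $\varepsilon>0$, it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ of the equations can be satisfied from those in which at most a fraction $1/2+\varepsilon$ can be satisfied.
\begin{theorem}\label{th:NP}
Fix $c\ge1$.
Let the input consist of a nilpotent Jordan block $A$, vectors $u,v\in\{0,1\}^n$, and a polynomial $f$ given as in Remark~\ref{rm:entire}.
Unless ${\rm P}={\rm NP}$, no polynomial time algorithm always returns an enclosure of $f(\itv{A}{uv^T})$ with radius at most $\rad f(\itv{A}{c\,uv^T})+\frac14\one$.
\end{theorem}
\begin{proof}
Write a system of $q$ equations in $m$ variables as $x_ix_jx_k=\pm1$, $x\in\{-1,1\}^m$.
Let $P(x):=q^{-1}\sum\pm x_ix_jx_k$, with one term for each equation.
Put
$$
b:=3m^3+1, \qquad a_i:=i+bi^2+b^2i^3+b^3, \qquad f(z):=\frac{1}{6q}\sum\pm z^{a_i+a_j+a_k}.
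$$
Since $b^3<a_i<4b^3/3$, any sum of the numbers $a_1,\dots,a_m$ which equals $a_i+a_j+a_k$ has three terms.
Its digits in base $b$ give the first three power sums of the indices, so the terms are $a_i,a_j,a_k$.

Let $A$ be the lower triangular nilpotent Jordan block of order $a_m$, $u:=e_1$ and $v:=\sum_ie_{a_i}$.
Then $\itv{A}{tuv^T}$ consists of the matrices $X=A+e_1\sum_ix_ie_{a_i}^T$ with $|x_i|\le t$.
A closed walk at vertex $1$ in the graph of $X$ is a succession of cycles of lengths $a_i$ and weights $x_i$.
Hence $(X^{a_i+a_j+a_k})_{11}=6x_ix_jx_k$, and $f(X)_{11}=P(x)$.

In the first case of H\aa stad's theorem, $P(x)=-P(-x)\ge1-2\varepsilon$ for some $x\in\{-1,1\}^m$.
The $(1,1)$ radius of any enclosure is then at least $1-2\varepsilon$.
In the second case, $|P|\le2\varepsilon$ on $\{-1,1\}^m$ because $P$ is odd, and hence on $[-1,1]^m$ because $P$ is affine in each variable.
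For $x,y\in[-1,1]^m$, the cubic $s\mapsto P(x+sy)$ is thus bounded by $16\varepsilon$ on $[-1,1]$.
Lemma~\ref{lm:Ber} gives $|P(x+\ii y)|\le16e^3\varepsilon$.
The returned $(1,1)$ radius is therefore at most $16e^3c^3\varepsilon+1/4$.
For small $\varepsilon$, this distinguishes the two cases.
\end{proof}

\section{Concluding remarks}\label{sec:C}
Formula (\ref{eq:B}) provides one perturbation bound for all analytic functions and all matrices, and each of its entries is justified by the true variation of $f$ on a moderately larger set.
For the gamma function it leads to Algorithm~\ref{alg:G}, which needs no spectral or Jordan decomposition.

The results have three restrictions.
First, a general radius matrix has to be majorized by some $uv^T$, and sharpness is then guaranteed only relative to that majorant.
Second, the cubic count in Theorem~\ref{th:G} concerns exact arithmetic and contains the square of the number of nodes, which is large for matrices of large norm.
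We have not analyzed or tested a floating point implementation, and claim no advantage in speed over \cite{M20} on the matrices for which those algorithms work well.
Third, Theorem~\ref{th:NP} excludes only constant inflation.
The smallest inflation factor attainable in polynomial time remains to be determined.

\begin{thebibliography}{99}
\bibitem{BBEM}
{\sc B. Beauzamy, E. Bombieri, P. Enflo, and H.L. Montgomery},
{\em Products of polynomials in many variables},
J. Number Theory, 36 (1990), pp. 219--245.
\bibitem{BK}
{\sc H.P. Boas and D. Khavinson},
{\em Bohr's power series theorem in several variables},
Proc. Amer. Math. Soc., 125 (1997), pp. 2975--2979.
\bibitem{CS}
{\sc J.R. Cardoso and A. Sadeghi},
{\em Computation of matrix gamma function},
BIT, 59 (2019), pp. 343--370.
\bibitem{DE}
{\sc P. Diaconis and S.N. Evans},
{\em Linear functionals of eigenvalues of random matrices},
Trans. Amer. Math. Soc., 353 (2001), pp. 2615--2633.
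\bibitem{FR}
{\sc M. Fortier Bourque and T. Ransford},
{\em Super-identical pseudospectra},
J. London Math. Soc., 79 (2009), pp. 511--528.
\bibitem{FrH}
{\sc A. Frommer and B. Hashemi},
{\em Computing enclosures for the matrix exponential},
SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1674--1703.
\bibitem{FH}
{\sc W. Fulton and J. Harris},
{\em Representation Theory: A First Course},
Springer, New York, 1991.
\bibitem{FK}
{\sc Y.V. Fyodorov and B.A. Khoruzhenko},
{\em On absolute moments of characteristic polynomials of a certain class of complex random matrices},
Comm. Math. Phys., 273 (2007), pp. 561--599.
\bibitem{GN}
{\sc A. Goldsztejn and A. Neumaier},
{\em On the exponentiation of interval matrices},
Reliab. Comput., 20 (2014), pp. 53--72.
\bibitem{Ha}
{\sc J. H\aa stad},
{\em Some optimal inapproximability results},
J. ACM, 48 (2001), pp. 798--859.
\bibitem{H08}
{\sc N.J. Higham},
{\em Functions of Matrices: Theory and Computation},
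SIAM, Philadelphia, 2008.
\bibitem{HR}
{\sc N.J. Higham and S.D. Relton},
{\em Higher order Fr\'echet derivatives of matrix functions and the level-2 condition number},
SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1019--1037.
\bibitem{HP}
{\sc D. Hinrichsen and A.J. Pritchard},
{\em Mathematical Systems Theory I},
Springer, Berlin, 2005.
\bibitem{J}
{\sc F. Johansson},
{\em Arbitrary-precision computation of the gamma function},
arXiv:2109.08392, 2021.
\bibitem{KL}
{\sc C.S. Kenney and A.J. Laub},
{\em Small-sample statistical condition estimates for general matrix functions},
SIAM J. Sci. Comput., 15 (1994), pp. 36--61.
\bibitem{Mac}
{\sc I.G. Macdonald},
{\em Symmetric Functions and Hall Polynomials},
2nd ed., Oxford University Press, Oxford, 1995.
\bibitem{M20}
{\sc S. Miyajima},
{\em Verified computation of matrix gamma function},
arXiv preprint, 2020.
\bibitem{Ra}
{\sc T. Ransford},
{\em Potential Theory in the Complex Plane},
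Cambridge University Press, Cambridge, 1995.
\bibitem{Ru}
{\sc S.M. Rump},
{\em Ill-conditioned matrices are componentwise near to singularity},
SIAM Rev., 41 (1999), pp. 102--112.
\bibitem{Sc}
{\sc M. Schweitzer},
{\em Integral representations for higher-order Fr\'echet derivatives of matrix functions: Quadrature algorithms and new results on the level-2 condition number},
Linear Algebra Appl., 656 (2023), pp. 247--276.
\bibitem{Sp}
{\sc J. Spouge},
{\em Computation of the gamma, digamma, and trigamma functions},
SIAM J. Numer. Anal., 31 (1994), pp. 931--944.
\bibitem{TE}
{\sc L.N. Trefethen and M. Embree},
{\em Spectra and Pseudospectra},
Princeton University Press, Princeton, 2005.
\bibitem{VL}
{\sc C. Van Loan},
{\em The sensitivity of the matrix exponential},
SIAM J. Numer. Anal., 14 (1977), pp. 971--981.
\end{thebibliography}
\end{document}
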